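# Lower Bounds for Claims Trading with Two and Three Creditors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a claims trade, a buyer acquires claims against a distressed bank and pays their holders in cash. Hoefer, Ventre and Wilhelmi (STACS 2024) studied such trades in Eisenberg–Noe networks and gave efficient algorithms to price a single claim. For several claims with a common debtor, where the goal is to maximize the gain of the creditors without harming them or the buyer, they asked how approximability depends on the payment functions. We answer this question for all *regular* payment rules, i.e., monotone rules that are scale-invariant, piecewise continuously differentiable and efficiently evaluable.

For every regular rule other than the proportional one, pricing the claims of a debtor with only *two* creditors is (weakly) NP-hard. With *three* creditors, it is NP-hard to approximate within $2^{n^{1/2-\varepsilon}}$ in networks of $n$ banks. Hence, unless P = NP, the proportional rule is the only regular rule for which a given set of claims can be priced efficiently.

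For edge-ranking payments and a solvent buyer, we show that the threshold of three is tight. A debtor with two debts admits an FPTAS, and its linear dependence on $1/\varepsilon$ is essentially optimal under the Strong Exponential Time Hypothesis. Finally, when the claims must also be selected and their number is unbounded, we rule out exponential approximation factors for proportional payments as well.

## 1 Introduction

When a bank fails, its creditors may no longer be able to pay their own debts. One way to contain this contagion is to let another bank buy their claims. The creditors receive cash and pass it on, and if the prices are right, the whole investment flows back to the buyer through the network. Such a rescue needs no public money.

Hoefer, Ventre and Wilhelmi [8] turned this idea into a family of algorithmic problems. Their algorithms for general payment functions apply when all traded claims have the *same creditor*. In this case only one amount of money changes hands, and it can be found by binary search. For claims with the *same debtor*, their hardness results use a number of creditors that grows with the network. This leaves room for substantial improvements. One might hope to extend the binary search to a few creditors, or to obtain good approximations for payment rules that are smoother than a strict ranking.

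In this paper, we show that both hopes fail. A second creditor already makes pricing hard, a third one destroys approximability, and any regular deviation from proportional payments is enough to cause this.

**Related Work.** The network model is due to Eisenberg and Noe [5]. Monotone and edge-ranking payments are studied in [2], and division rules for a single bankrupt debtor are surveyed in [13].

The closest work is [8]. For a single claim, it gives exact algorithms for proportional and edge-ranking payments, and an additive FPTAS for monotone payments with efficient clearing. For selecting claims with a common creditor, it gives a bicriteria FPTAS that may overpay claims by a factor of $1+\varepsilon$. For claims with a common debtor, it shows hardness of approximation within $n^{1/2-\varepsilon}$ for edge-ranking payments. With proportional payments, a given set of such claims is priced by a linear program, while selecting the set is strongly NP-hard. Approximability for different payment functions is left open.

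Hoefer, Huth and Wilhelmi [7] study fractional trades and donations with proportional payments. Their hardness results for a common debtor rely on default costs. Besting, Hoefer and Huth [3] price a single claim for piecewise-linear payments under minimal clearing. They also express piecewise-linear payments by priority-proportional ones. Our simulation in Section 4 goes in the opposite direction and builds priorities from a given rule. We are not aware of an earlier hardness result for trading a bounded number of claims.

Several of our ingredients have precedents. Bottleneck banks that absorb the buyer's money and the split network are taken from [8]. Repeated folding of an interval is a standard way to create exponentially many linear pieces, e.g., in neural networks [12]. Disser and Skutella [4] encode an exhaustive search in the growing value of a network flow. Our reduction in Section 5 is inspired by the connection between vertex covers and length-bounded cuts [1].

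**Contribution.** In Section 3 we consider edge-ranking payments. We construct an acyclic network in which the division of a fixed sum between two creditors encodes a truth assignment to arbitrarily many variables. This shows NP-hardness for two claims. With a third creditor, we rule out approximation factors of $2^{n^c}$ for every constant $c$, even under the overpayment relaxation of [8]. We complement the lower bounds with an FPTAS. For a solvent buyer, this yields the following classification.

| Outgoing edges of the debtor | Edge-ranking payments |
|---|---|
| one | polynomial time [8] |
| two | NP-hard; FPTAS with running time linear in $1/\varepsilon$ |
| three | NP-hard to approximate within $2^{n^c}$ |

These reductions use numbers encoded in binary. This is unavoidable, since a constant number of outgoing edges allows a pseudo-polynomial algorithm (Lemma 18).

In Section 4 we show that every regular non-proportional rule can simulate a ranking, with exponentially small error and polynomially many banks. This extends the hardness for two creditors to all these rules, and the hardness for three creditors with a factor of $2^{n^{1/2-\varepsilon}}$. Thus, the tractability of pricing with proportional payments in [8] extends to no other regular rule.

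In Section 5 we consider the selection of claims with proportional payments. We strengthen the NP-hardness in [8] to inapproximability within $2^{n^c}$.

The proof of the FPTAS is given in Appendix A.

## 2 Model and Preliminaries

We use the model of [8]. A financial network is a directed multigraph on $n$ banks without self-loops. An edge $e$ is a claim. It points from debtor to creditor and has a liability $\ell_e\in\mathbb N_{>0}$. Bank $b$ has outgoing edges $E^+(b)$, incoming edges $E^-(b)$, total liabilities $L_b=\sum_{e\in E^+(b)}\ell_e$, and external assets $a^x_b\in\mathbb N$. We write $X=\sum_b a_b^x$.

With assets $x$, bank $b$ pays $f_e(x)\in[0,\ell_e]$ on edge $e\in E^+(b)$. The functions $f_e$ are non-decreasing and sum to $\min\{x,L_b\}$. Consequently,

$$\sum_{e\in E^+(b)}|f_e(x)-f_e(y)|\le|x-y|. \tag{1}$$

**Clearing States.** Payments $(p_e)$ form a fixed point if $p_e=f_e(a_b)$ for all $b$ and $e\in E^+(b)$, where $a_b=a_b^x+\sum_{e\in E^-(b)}p_e$ are the assets of $b$. The *clearing state* is the greatest fixed point. By Tarski's theorem it exists, is monotone in the external assets, and dominates all payments that satisfy $p_e\le f_e(a_b)$ on every edge.

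Bank $b$ is *solvent* if $a_b\ge L_b$, and its *surplus* is $\max\{a_b-L_b,0\}$. Since money is conserved, the surpluses sum to $X$.

**Payment Rules.** We assume that the outgoing edges of each bank are listed in some order. A *payment rule* assigns payment functions $f^\ell_1,\dots,f^\ell_d$ to every list of liabilities $\ell=(\ell_1,\dots,\ell_d)$. Let $L=\sum_j\ell_j$. The *proportional* rule has $f_j^\ell(x)=x\ell_j/L$ for $x\le L$. The *edge-ranking* rule saturates the edges one after another in the listed order.

**Definition 1 (Regular rule).** A payment rule is *regular* if

1. $f_j^{\lambda\ell}(\lambda x)=\lambda f_j^\ell(x)$ for all positive integers $\lambda$, and
2. for each fixed $\ell$ and $j$, the interval $[0,L]$ is a finite union of closed intervals on which $f^\ell_j$ is continuously differentiable, and $f_j^\ell(x)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the size of the rational $x$.

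The first condition says that the unit of currency does not matter. It allows us to use rational numbers in constructions and scale them to integers at the end. The proportional and edge-ranking rules are regular. So are the classical rules of constrained equal awards, constrained equal losses, and the Talmud (see [13] for definitions).

**Claims Trades.** We are given a debtor $u$ and a buyer $w\neq u$. A *trade* consists of a set $C\subseteq E^+(u)$ of edges whose creditor is not $w$, and a *return* $\rho_e\in[0,\ell_e]$ for each $e\in C$, such that $\sum_{e\in C}\rho_e\le a_w^x$. The ratio $\rho_e/\ell_e$ is the *haircut rate*. Each $e\in C$ is redirected to $w$, and external assets of $\rho_e$ move from $w$ to the former creditor of $e$. We set $\rho_e=0$ for $e\notin C$, and we denote the assets in the new clearing state by $a'_b$. Bank $b$ is *harmed* if $a_b'<a_b$.

**Definition 2 (Pareto-positive trade [8]).** The *gain* of a trade is $\sum_v(a'_v-a_v)$, where $v$ ranges over the original creditors of $u$. The trade is *Pareto-positive* if its gain is positive and it harms neither $w$ nor any of these creditors.

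The goal is a Pareto-positive trade of maximal gain, where $C$ is either given or chosen. A $\gamma$-approximation algorithm outputs a Pareto-positive trade with at least a $1/\gamma$-fraction of the optimal gain, or correctly reports that no Pareto-positive trade exists.

**Example 3.** Bank $u$ has no assets and owes 4 to each of $v_1$ and $v_2$. Each $v_i$ owes 2 to a bank $y$ and 2 to $w$, ranked in this order. Bank $y$ owes 2 to $w$. Only $w$ has external assets, namely 4.

The buyer recovers its money if and only if $y$ has no surplus, i.e., $\min\{\rho_1,2\}+\min\{\rho_2,2\}\le2$. Hence, the returns $(4,0)$ and $(0,4)$ are Pareto-positive, but their average $(2,2)$ is not. With proportional payments, all three are Pareto-positive. ∎

## 3 Edge-Ranking Payments

### 3.1 Two Creditors

In Example 3, the division of the money between the creditors acts as one binary decision. We show that it can encode arbitrarily many.

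**Theorem 4.** *For edge-ranking payments, it is NP-hard to decide whether there is a Pareto-positive trade whose gain is at least a given number. This holds even if the network is acyclic, $w$ has no liabilities, and $u$ has exactly two outgoing edges. The set $C$ can be given or chosen.*

Let $\varphi$ be a CNF formula with variables $\xi_1,\dots,\xi_m$ and $q\ge1$ clauses, each a non-empty set of literals. Define

$$D=32q,\qquad H_0=1,\qquad H_i=2H_{i-1}+D,\qquad S=H_m\le 2^m(D+1).$$

Let $U\ge S$ be an integer. For Theorem 4 we take $U=S$. The network $\mathcal F_\varphi$ consists of $w$ and the following banks, where $1\le i\le m$.

| Bank | Outgoing edges (creditor, liability), in ranking order |
|---|---|
| $u$ | $(s_m,S),\ (t_m,S)$ |
| $s_i$ | $(h_i,H_{i-1}),\ (\neg\xi_i,D),\ (t_{i-1},U)$ |
| $t_i$ | $(h_i,H_{i-1}),\ (\xi_i,D),\ (t_{i-1},U)$ |
| $h_i$ | $(z,H_{i-1}),\ (s_{i-1},U)$ |
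| $s_0,\ t_0$ | $(z,U)$ |
| each literal | $(K,16)$ for each clause $K$ containing it, then $(z,U)$ |
| each clause $K$ | $(z,\ 16\lvert K\rvert-8)$ |
| $z$ | $(w,U)$ |

The buyer has no liabilities and external assets $S$. All other external assets are 0. In particular, $u$ never pays anything and $a_w=S$. The creditors of $u$ are $v_1=s_m$ and $v_2=t_m$. Their assets are 0 before the trade and equal to their returns $\rho_1,\rho_2$ afterwards.

**Lemma 5.** *Consider the clearing state after a trade with $\rho_1+\rho_2=S$.*

*(a) For every $i$, the banks $\xi_i$ and $\neg\xi_i$ receive $D$ in total.*

*(b) For every truth assignment, there are such returns for which all true literals receive 0.*

*Proof.* Let $H=H_{i-1}$, and suppose $s_i$ and $t_i$ have assets $x$ and $y$ with $x+y=H_i=2H+D$. Bank $h_i$ receives $\min\{x,H\}+\min\{y,H\}$ and passes everything above $H$ to $s_{i-1}$. This yields the following assets.

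| Case | $s_{i-1}$ | $t_{i-1}$ | $\neg\xi_i$ | $\xi_i$ |
|---|---|---|---|---|
| $x\le H$ | $x$ | $H-x$ | $0$ | $D$ |
| $y\le H$ | $y$ | $H-y$ | $D$ | $0$ |
| $x,y>H$ | $H$ | $0$ | $x-H$ | $y-H$ |

In each case, $s_{i-1}$ and $t_{i-1}$ hold $H_{i-1}$ in total, and the two literals hold $D$. Downward induction on $i$ proves (a).

For (b), let $x^{(0)}=0$. Set $x^{(i)}=x^{(i-1)}$ if $\xi_i$ is false, and $x^{(i)}=H_i-x^{(i-1)}$ if it is true. Then $x^{(i)}\in[0,H_i]$. For $\rho_1=x^{(m)}$, the first two cases show that each $s_i$ has assets $x^{(i)}$ and each true literal receives 0. ∎

We analyze the clauses in a form that tolerates small errors, which we will need in Section 4. Let $n_0=5m+q+6$, an upper bound on the number of banks. A *splitter* is a bank other than $u$ with at least two outgoing edges.

**Definition 6 (Near-clearing state).** Consider non-negative payments $(\tilde p_e)$, and let $\tilde a_b$ be the external assets plus the incoming payments of $b$. The payments are *near-clearing* if every splitter $b$ pays out exactly $\tilde a_b$ and satisfies

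$$\sum_{e\in E^+(b)}|\tilde p_e-f_e(\tilde a_b)|\le 1/n_0,$$

and all other banks follow their payment functions exactly.

No splitter can receive more than $U$, the liability of its last edge. Hence, before and after any trade, the clearing state is near-clearing. In a near-clearing state, only $w$ and the clause banks can keep money. Therefore,

$$\tilde a_w\ge S\quad\Longleftrightarrow\quad\text{no clause bank has a positive surplus.} \tag{2}$$

**Lemma 7.**

*(a) If $\varphi$ is satisfiable, there is a trade with $\rho_1+\rho_2=S$ such that $\tilde a_w\geq S$ in every near-clearing state.*

*(b) If $\varphi$ is unsatisfiable and a trade has $\rho_1+\rho_2\ge S-6$, then $\tilde a_w<S$ in every near-clearing state.*

*Proof.* We compare a near-clearing state $\tilde p$ for returns $(\rho_1,\rho_2)$ with the clearing state $p'$ for returns $(\rho_1,S-\rho_1)$. Let $d_e=|\tilde p_e-p'_e|$. Let $P$ consist of all banks $s_i,t_i,h_i$ and all literals. No payments enter $P$ from outside. Within $P$, the external assets differ only at $t_m$, by $S-\rho_1-\rho_2\geq 0$.

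By (1), each $b\in P$ satisfies

$$\sum_{e\in E^+(b)}d_e\le\sum_{e\in E^-(b)}d_e+1/n_0,$$

with an additional term $S-\rho_1-\rho_2$ on the right for $b=t_m$. When we sum over $P$, the edges inside $P$ cancel. All incoming edges of a clause $K$ leave $P$, so

$$|\tilde a_K-a'_K|\le (S-\rho_1-\rho_2)+1. \tag{3}$$

For (a), apply Lemma 5(b) to a satisfying assignment. Every clause contains a literal that pays nothing, so $a'_K\le16|K|-16$. By (3), we have $\tilde a_K\le 16|K|-15<L_K$.

For (b), use Lemma 5(a) to pick for each variable one literal that receives at least $16q$ in $p'$, and declare it false. These literals pay 16 to each of their clauses. Some clause $K$ contains only false literals, so $a'_K=16|K|$. By (3), we have $\tilde a_K\ge16|K|-7>L_K$.

Both statements now follow from (2). ∎

*Proof of Theorem 4.* The network has polynomial encoding size, and the gain of a trade is $\rho_1+\rho_2$. By Lemma 7, a Pareto-positive trade with gain at least $S$ exists if and only if $\varphi$ is satisfiable. ∎

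### 3.2 Three Creditors

In Theorem 4, the two cases differ only by an exponentially small fraction of the gain. A third creditor can amplify this difference arbitrarily. Let $W$ denote the largest number in the instance.

**Theorem 8.** *Consider edge-ranking payments, a buyer without liabilities, and a debtor with exactly three outgoing edges. For all constants $c,\varepsilon>0$, there is no efficient approximation algorithm with factor $2^{n^c}$ or $W^{1-\varepsilon}$ unless P = NP. This holds when $C$ is chosen and when $C$ is a given set of two edges, even if the algorithm may use haircut rates up to 2.*

For an integer $M\ge2$, we define $\mathcal F_{\varphi,M}$ as follows. We start from $\mathcal F_\varphi$ with $U=S+M+3$ and add a bank $v_3$ without external assets. Bank $u$ owes 1 to $v_3$, and $v_3$ owes $M+3$ to $z$. The outgoing edge of $z$ is replaced by

$$(w,\,S-2),\qquad (v_3,\,M),\qquad (w,\,U).$$

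Once the first of these edges is saturated, an amount of $M$ starts to circulate between $z$ and $v_3$.

Let $\rho_3\le2$ be the return to $v_3$. Bank $z$ receives at most $S+(M+3)=U$, so clearing states are still near-clearing. In a near-clearing state, $v_3$ has assets at most $M+1+\rho_3\le M+3$ and keeps nothing. Hence, (2) remains valid. The set $P$ is not affected by the cycle, so Lemma 7 remains valid as well, with $\rho_3=0$ in part (a).

**Lemma 9.** *Consider a near-clearing state of $\mathcal F_{\varphi,M}$ after a trade, and suppose $\tilde a_w\ge S$. Let $\tau=\rho_1+\rho_2+\rho_3$. If $\tau\le S-4$, then $\tilde a_{v_3}\le1+\rho_3$. If $\tau=S$, then $\tilde a_{v_3}\ge M-1$.*

*Proof.* By conservation $\tilde a_w=S$, so $z$ pays exactly $\tau$ to $w$. Let $f_1,f_2,f_3$ be the payments that the ranking prescribes for assets $\tilde a_z$. The actual payments deviate from them by at most 1 in total.

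If $\tau\le S-4$, then $f_1\le S-3$. The first edge is not saturated, so $f_2=0$, and $v_3$ receives at most 1 from $z$.

If $\tau=S$, then $f_1+f_3\ge S-1$. This implies $f_3>0$ and thus $f_2=M$, so $v_3$ receives at least $M-1$. ∎

*Proof of Theorem 8.* Lemma 9 for the empty trade shows $a_{v_3}\le1$. We obtain three facts from Lemmas 7 and 9.

1. If $\varphi$ is satisfiable, trading the claims of $v_1$ and $v_2$ as in Lemma 7(a) is Pareto-positive with gain at least $S+(M-1)-1\ge M$.
2. A Pareto-positive trade with $\rho_1+\rho_2<S-6$ has $\tau<S-4$. Its gain is at most $\rho_1+\rho_2+3<S$.
3. If $\varphi$ is unsatisfiable, every Pareto-positive trade has $\rho_1+\rho_2<S-6$.

Thus, an $(M/S)$-approximation algorithm outputs a trade with $\rho_1+\rho_2\ge S-6$ if and only if $\varphi$ is satisfiable.

The number of banks is $n=n_0$, independently of $M$. For the first factor, we choose $M=S\cdot2^{\lceil n^c\rceil}$. For the second, we choose $M=S^r$ with a large constant $r$. Then $W\le S^{r+1}$ and $M/S\ge W^{(r-1)/(r+1)}\ge W^{1-\varepsilon}$. In both cases, the encoding size is polynomial. ∎

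### 3.3 An FPTAS for Two Outgoing Edges

The third edge in Theorem 8 is necessary, even in networks with cycles.

**Theorem 10.** *Consider edge-ranking payments, a buyer that is solvent before the trade, and a debtor with at most two outgoing edges. For given or chosen $C$ and every $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation can be computed in time $\mathrm{poly}(N)/\varepsilon$, where $N$ is the input size.*

For a single claim, the binary search of [8] needs a number of steps that is logarithmic in the inverse precision. For two claims, a nearly linear dependence is required under the Strong Exponential Time Hypothesis (SETH) [9]. It asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT with $m$ variables cannot be solved in time $O(2^{(1-\delta)m})$.

**Corollary 11.** *Under SETH, the running time in Theorem 10 cannot be improved to $\mathrm{poly}(N)/\varepsilon^{1-\delta}$ for any constant $\delta>0$.*

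*Proof.* Run the algorithm on $\mathcal F_\varphi$ with $\varepsilon=1/S$. By Lemma 7, it finds a gain above $S-1$ if and only if $\varphi$ is satisfiable. Since $S\le2^m(32q+1)$, this takes time $2^{(1-\delta)m}\,\mathrm{poly}(m,q)$. ∎

## 4 General Payment Rules

The constructions above use the sharp thresholds of a ranking. A rule that is smooth, or very close to proportional, might seem more benign. Our main result shows that it is not.

**Theorem 12.** *Fix any regular rule $R$ other than the proportional rule, and consider networks in which all banks use $R$.*

*(a) It is NP-hard to decide whether there is a Pareto-positive trade whose gain is at least a given number, even if the network is acyclic and $u$ has two outgoing edges.*

*(b) If $u$ has three outgoing edges, then for any constant $\varepsilon>0$ there is no efficient $2^{n^{1/2-\varepsilon}}$-approximation algorithm unless P = NP, even if the algorithm may use haircut rates up to 2.*

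*Both statements hold when $C$ is chosen and when $C$ is a given set of two edges.*

A ranking sends the first $\theta$ units of money to one creditor and the remaining units elsewhere. We first show that $R$ treats these "early" and "late" units slightly differently. We then amplify this bias by a majority vote.

**Lemma 13.** *There are a list $\ell$ with sum $L$, a set $J$ of its positions, rationals $0<x_0<x_1\le L$, and reals $\sigma\ge0$, $c>0$ with $\sigma+c\le1$, such that $f=\sum_{j\in J}f^\ell_j$ satisfies*

$$f(x)\le\sigma x\ \text{ on }[0,x_0],\qquad f(x)\ge\sigma x+c(x-x_0)\ \text{ on }[x_0,x_1].$$

*Proof.* Choose $\ell$ and $j$ such that $f_j^\ell$ is not proportional. The share $f^\ell_j(x)/x$ extends continuously to $x=0$ and is not constant on $[0,L]$. The other edges together receive the complementary share. Hence, for $J=\{j\}$ or for its complement, the function $g(x)=f(x)/x$ satisfies $g(\bar x)>g(0)$ for some $\bar x\in(0,L]$.

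By Sard's theorem, the values of a continuously differentiable function of one variable at the zeros of its derivative form a null set. Thus, some value in $(g(0),g(\bar x))$ is attained neither at a breakpoint of $g$ nor at a zero of $g'$. Let $y$ be the first point where $g$ attains this value. Then $0<y<L$ and $g<g(y)$ on $[0,y)$, so $g'(y)>0$.

Choose rationals $y<x_0<x_1\le L$ and $c'>0$ such that $g'\ge c'$ on $[y,x_1]$, and let $\sigma=g(x_0)$. Then $g\le\sigma$ on $[0,x_0]$. On $[x_0,x_1]$ we have

$$f(x)-\sigma x=x\,(g(x)-\sigma)\ge x_0c'(x-x_0),$$

so we set $c=x_0c'$. Finally, $f(x_0)=\sigma x_0$ and (1) imply $\sigma+c\le1$. ∎

The objects in Lemma 13 depend only on $R$, so we treat them as constants.

A *switch* is an acyclic network of banks that use $R$ and have no external assets. Money enters at a single entry bank. The edges that leave the switch are divided into a *first exit* and a *second exit*.

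**Lemma 14.** *Given integers $0<\theta\le U$ and a rational $\eta\in(0,1/2]$, we can construct in polynomial time a switch with rational liabilities and $O(\log^2(U/\eta))$ banks that has the following property. For every input $x\in[0,U]$, all money leaves the switch, and the payment through the first exit is within $\eta$ of $\min\{x,\theta\}$.*

*Proof.* Fix a constant $\kappa$ with $0<\kappa\le c(1-x_0/x_1)$ such that $\mu=\sigma+\kappa/2$ is rational. An integer $T$ and a small power of two $\delta$ will be chosen below.

*Construction.* There is a position $(i,j)$ for all $0\le j\le i\le T$. Each position with $i<T$ is a bank with liabilities $\lambda_{ij}\ell$. Its edges in $J$ lead to $(i+1,j+1)$, and its other edges lead to $(i+1,j)$. The entry bank is $(0,0)$. An edge into position $(T,j)$ belongs to the first exit if $j\le\mu T$, and to the second exit otherwise. All payments are non-decreasing in the input.

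We choose the scales $\lambda_{ij}$ row by row. Let $\alpha_{ij}$ be the amount that reaches $(i,j)$ for input $\theta$, and let $\alpha_{ij}+\beta_{ij}$ be the amount for input $U$. We call $\alpha_{ij}$ the *early* and $\beta_{ij}\ge0$ the *late* money. Both depend only on previous rows. We choose $\lambda_{ij}$ as a multiple of $\delta/4$ with

$$\lambda^*_{ij}<\lambda_{ij}\le\lambda^*_{ij}+\delta,\qquad\text{where}\quad\lambda^*_{ij}=\max\left\{\frac{\alpha_{ij}}{x_0},\ \frac{\alpha_{ij}+\beta_{ij}}{x_1}\right\}.$$

For this it suffices to know $\lambda_{ij}^*$ within $\delta/4$. Such an estimate is obtained by evaluating the previous rows numerically. By (1), evaluation errors only add up, so this takes time polynomial in $T$, $\log U$ and $\log(1/\delta)$.

*A single bank.* We drop the indices. Since $\alpha+\beta\le\lambda x_1\le\lambda L$, the bank forwards all its assets for every input in $[0,U]$. With assets $x$, it pays $F(x)=\lambda f(x/\lambda)$ on the edges in $J$. We claim that

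$$F(\alpha)\le\sigma\alpha\qquad\text{and}\qquad F(\alpha+\beta)-F(\alpha)\ge(\sigma+\kappa)\beta-\delta x_0. \tag{4}$$

The first inequality holds because $\alpha\le\lambda x_0$.

For the second, let $y=\alpha+\beta+(\lambda-\lambda^*)x_0$. Then $y\le\lambda x_1$. Depending on which term defines $\lambda^*$, the difference $y-\lambda x_0=\alpha+\beta-\lambda^*x_0$ equals $\beta$ or $(1-x_0/x_1)(\alpha+\beta)$. In both cases it is at least $(1-x_0/x_1)\beta\geq 0$. Lemma 13 yields

$$F(y)\ge\sigma y+c(y-\lambda x_0)\ge\sigma(\alpha+\beta)+\kappa\beta.$$

By (1), we have $F(\alpha+\beta)\ge F(y)-\delta x_0$. Subtracting $F(\alpha)\le\sigma\alpha$ proves (4).

*Amplification.* Define

$$\Phi_i=\sum_j\alpha_{ij}e^{2\kappa j}\qquad\text{and}\qquad\Psi_i=\sum_j\beta_{ij}e^{-2\kappa j}.$$

We have $\Phi_0,\Psi_0\le U$. With $\sigma'=\sigma+\kappa\le1$, the inequalities (4) give

$$\Phi_{i+1}\le(1-\sigma+\sigma e^{2\kappa})\,\Phi_i,\qquad \Psi_{i+1}\le(1-\sigma'+\sigma'e^{-2\kappa})\,\Psi_i+T\delta x_0.$$

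Hoeffding's lemma [6] states that $1-p+pe^t\le e^{pt+t^2/8}$ for all $p\in[0,1]$ and $t\in\mathbb R$. Hence, the early money in the second exit is at most

$$e^{-2\kappa\mu T}\,\Phi_T\le Ue^{-\kappa^2T/2}.$$

The factor in the recursion for $\Psi_i$ is at most 1, so the additive errors sum to at most $T^2\delta x_0$. Thus, the late money in the first exit is at most

$$e^{2\kappa\mu T}\,\Psi_T\le Ue^{-\kappa^2T/2}+e^{2T}T^2\delta x_0.$$

Both bounds are at most $\eta$ for suitable $T=O(\log(U/\eta))$ and $\delta=2^{-O(T)}$.

Now let $A(x)$ be the payment through the first exit for input $x$. We have shown that $\theta-A(\theta)\le\eta$ and $A(U)-A(\theta)\le\eta$. Both $A(x)$ and $x-A(x)$ are non-negative and non-decreasing. For $x\le\theta$, this implies $x-\eta\le A(x)\le x$. For $x\ge\theta$, it implies

$$\theta-\eta\le A(\theta)\le A(x)\le A(U)\le\theta+\eta.\qquad ∎$$

*Proof of Theorem 12.* We start from $\mathcal F_\varphi$ for (a) and from $\mathcal F_{\varphi,M}$ for (b). Banks with at most one outgoing edge behave identically under all rules, and $u$ pays nothing. It remains to replace the splitters.

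Consider a splitter $b$ with liabilities $(\theta_1,\dots,\theta_{d-1},U)$, where $d\le n_0$. We replace it by a chain of $d-1$ switches with thresholds $\theta_1,\dots,\theta_{d-1}$ and error $\eta=1/n_0^3$. Bank $b$ itself is the entry of the first switch. The first exit of switch $j$ leads to the creditor of the $j$-th edge. The second exit leads to the next switch or, for $j=d-1$, to the creditor of the last edge.

Suppose $b$ has assets at most $U$. Then the chain forwards all of them. By induction, the input of switch $j$ is within $(j-1)\eta$ of the amount that remains after the first $j-1$ edges of the ranking. Hence, each of the $d$ payments is off by at most $d\eta$, and the total deviation is at most $d^2\eta\le1/n_0$.

As before, $z$ receives at most $U$, and every other splitter receives at most $S$. Therefore, before and after any trade, the clearing state of the new network induces a near-clearing state of the old one, with the same assets at all old banks. The proofs of Theorems 4 and 8 use only Lemmas 7 and 9, which hold for all near-clearing states. This proves (a) and rules out an $(M/S)$-approximation in (b). Since all scales have powers of two of polynomial bit length as denominators, scaling to integers keeps the size polynomial.

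Finally, let $M=S\cdot2^{n_0^r}$ for a constant integer $r\geq 1$. We have $\log U=O(n_0^r)$ and use at most $n_0^2$ switches, so $n=O(n_0^{2r+2})$. For sufficiently large $r$ and all sufficiently large formulas, $M/S=2^{n_0^r}\ge2^{n^{1/2-\varepsilon}}$. ∎

For proportional payments and a given set $C$, optimal Pareto-positive returns can be computed in polynomial time [8, Section 5]. Together with Theorem 12, this characterizes the proportional rule.

**Corollary 15.** *Assume P ≠ NP, and let $R$ be a regular rule. Optimal Pareto-positive returns for a given set of outgoing edges can be computed in polynomial time if and only if $R$ is the proportional rule.*

## 5 Choosing Claims with Proportional Payments

It remains to consider proportional payments when $C$ is chosen, the problem called OutgoingPROP-VR in [8]. A constant number of claims can be handled by enumeration, so here $u$ has many creditors. Our reduction exploits that the buyer can purchase a claim for *less* than it pays out. Such a purchase intercepts money that would otherwise get lost further down in the network.

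**Theorem 16.** *Consider proportional payments and chosen $C$, and let $c>0$ be any constant. Unless P = NP, there is no efficient $2^{n^c}$-approximation algorithm, and no efficient $n^c$-approximation algorithm for instances with numbers encoded in unary. This holds for acyclic networks, even if the algorithm may use arbitrarily large haircut rates.*

*Proof.* We reduce from Vertex Cover. An instance is a graph on vertices $1,\dots,m$ and a bound $k\le m$. We may assume that a proper coloring $\chi$ with colors $1,2,3$ is given. Indeed, subdividing every edge twice provides such a coloring and increases the size of a minimum vertex cover by exactly the number of edges [10].

*Construction.* Let $\gamma\geq 1$ be an integer and $\eta=1/(4m^2\gamma)$. The banks are $u,w,s,z,b_1,\dots,b_m$.

Bank $u$ has external assets $3m+1$ and owes 2 to $s$ and 6 to each $b_i$. Thus, it always pays 1 and 3 on these claims. The buyer has external assets $3k+2$ and no liabilities. There are no other external assets.

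Each of $s,b_1,\dots,b_m$ has total liabilities $X=3m+3k+3$, divided as follows.

- Bank $s$ owes a fraction $\eta^{\chi(i)}$ to each $b_i$, and the rest to $w$.
- Bank $b_i$ owes a fraction $1/(2m)$ to $b_j$ for each neighbor $j$ with $\chi(j)>\chi(i)$, a fraction $\eta^{4-\chi(i)}$ to $z$, and the rest to $w$.

The network is acyclic, so these banks never hold more than $X$ and forward all their assets. This determines the pre-trade assets $a_z$. We let $z$ owe $a_z+m\eta^4$ to $w$. Before the trade, only $w$ has a surplus, so $a_w=X$.

For a trade, let $\Delta_s$ and $\Delta_i$ be the changes in the assets of $s$ and $b_i$. The buyer is unharmed if and only if $z$ has no surplus, i.e.,

$$\sum_i\eta^{4-\chi(i)}\Delta_i\le m\eta^4. \tag{5}$$

In this case $a_w'=a_w$. Moreover, if the claim of $b_i$ is not traded, then

$$\Delta_i=\eta^{\chi(i)}\Delta_s+\frac1{2m}\sum_{j}\Delta_j, \tag{6}$$

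where $j$ ranges over the neighbors of $i$ with $\chi(j)<\chi(i)$.

*Suppose $Y$ is a vertex cover with $|Y|\le k$.* We buy the claim of $s$ for 2, so $\Delta_s=1$. For each $i\in Y$, in order of increasing color, we buy the claim of $b_i$ for 3 minus the right-hand side of (6). This gives $\Delta_i=0$.

A vertex $i\notin Y$ has all its neighbors in $Y$, so $\Delta_i=\eta^{\chi(i)}$. Hence, the right-hand side of (6) always lies in $[0,2\eta]$. The returns are therefore valid and sum to at most $3k+2$. Condition (5) holds, so the trade is Pareto-positive with gain at least 1.

*Suppose there is no such cover.* Consider any Pareto-positive trade, and let $Y$ be the set of vertices whose claims are traded. None of $s,b_1,\dots,b_m$ is harmed, so no payment decreases. Since $a'_w=a_w$, the returns sum to at least the payments on the traded claims. Thus $3|Y|\le3k+2$, and $Y$ is not a cover.

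Let $\{i,j\}$ be an uncovered edge with $\chi(i)<\chi(j)$. All terms in (5) are non-negative, so $\Delta_l\le m\eta^{\chi(l)}\le m\eta$ for every vertex $l$. Applying (6) to $i$ and $j$ yields

$$\frac{\eta^{\chi(i)}\Delta_s}{2m}\le\frac{\Delta_i}{2m}\le\Delta_j\le m\eta^{\chi(i)+1}.$$

Hence $\Delta_s\le2m^2\eta$, and the gain is at most $3m^2\eta<1/\gamma$.

The gain of a trade can be computed in polynomial time, so a $\gamma$-approximation algorithm distinguishes the two cases. We have $n=m+4$, and multiplication by $(2m)^2\eta^{-6}$ turns all numbers into integers bounded by a polynomial in $m$ and $\gamma$. Choosing $\gamma=2^{\lceil n^c\rceil}$ or $\gamma=\lceil n^c\rceil$ proves the theorem. ∎

Combining Theorems 12 and 16 covers all regular rules.

**Corollary 17.** *For every regular rule and every constant $\varepsilon>0$, there is no efficient $2^{n^{1/2-\varepsilon}}$-approximation algorithm for Pareto-positive trades with chosen $C$ unless P = NP.*

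## A Missing Proofs

For edge-ranking payments and integral input, the clearing state is integral and can be computed in polynomial time [2]. We first show that integral returns suffice.

**Lemma 18.** *For edge-ranking payments, every Pareto-positive trade can be replaced by one with the same set $C$, integral returns, and at least the same gain. In particular, if $u$ has a constant number of outgoing edges, an optimal trade can be found by enumeration in pseudo-polynomial time.*

*Proof.* We view returns, post-trade payments and surpluses as a network flow. The original external assets are the supplies. Those of $w$ are placed at an extra node, which has an arc to $w$ and one arc for each return. Every bank sends its surplus to a common sink, along an arc that it ranks last.

Restrict each arc to the interval between the floor and the ceiling of its current flow. Flow polytopes with integral bounds and supplies are integral [11], and the gain is an affine function of the flow. Hence, some integral flow within these bounds has at least the same gain.

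At each bank, at most one outgoing arc was fractional. Therefore, the new flow respects all rankings, and the assets of each bank are at least the floor of their previous value. The pre-trade assets are integers, so neither $w$ nor a creditor falls below them. The new flow is a fixed point for a trade with integral returns, and the clearing state of this trade dominates it. ∎

*Proof of Theorem 10.* There are at most four sets $C$, so we may fix one. Let $v_1,v_2\notin\{u,w\}$ be distinct banks that include all creditors of $u$ other than $w$, adding isolated banks if necessary. Let $\bar\rho_i$ be the total liability of the edges in $C$ with creditor $v_i$. A trade is described by the total returns $\rho_i\in[0,\bar\rho_i]$.

*The split network.* Following the idea in [8], we prescribe asset levels $A=(A_1,A_2)$. We redirect $C$ to $w$, let $v_i$ pay as if it had assets $A_i$, and let $w$ pay in full. The other banks pay according to the greatest fixed point.

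Let $I_1(A)$, $I_2(A)$ and $I_w(A)$ be the original external assets plus the incoming payments of $v_1$, $v_2$ and $w$. Let $Q(A)$ be the total surplus of all banks except $w$, where $v_i$ is counted with assets $A_i$. These four functions are non-decreasing, and for integral $A$ they are integral and efficiently computable. Conservation of money gives

$$I_1(A)+I_2(A)+I_w(A)+Q(A)=X+L_w+A_1+A_2. \tag{7}$$

To reach level $A_i$, bank $v_i$ needs the return $\rho_i(A)=A_i-I_i(A)$. By (7), this leaves $w$ with assets $X+L_w-Q(A)$. Let $Q_0=X+L_w-a_w$, the value of $Q$ at the pre-trade levels. We call $A\ge(a_{v_1},a_{v_2})$ *admissible* if

$$0\le\rho_i(A)\le\bar\rho_i\ \ (i=1,2),\qquad \rho_1(A)+\rho_2(A)\le a_w^x,\qquad Q(A)\le Q_0.$$

The buyer is solvent and hence pays in full whenever it is unharmed. Thus, an admissible $A$ gives a fixed point for the trade $\rho(A)$. This trade does not harm $w$ and yields assets at least $A_i$ for $v_i$.

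Conversely, let $A$ be the assets of $v_1,v_2$ after a Pareto-positive trade. Its clearing state coincides with the state of the split network, since larger payments in the latter would contradict maximality. Hence, $A$ is admissible. Monotonicity gives $Q(A)=Q_0$, so $w$ gains nothing, and the gain of the trade is $A_1+A_2-a_{v_1}-a_{v_2}$.

*Searching with a fixed asset level.* Fix an integer $A_1$. As $A_2$ grows, $\rho_1(A)$ does not increase. By (7), the functions $\rho_2(A)$ and $\rho_1(A)+\rho_2(A)$ do not decrease, and neither does $Q(A)$. Thus, each admissibility condition is an upper or a lower bound on $A_2$. Binary search finds the largest admissible integer $A_2$, if one exists.

*Searching with a fixed return.* For any trade, consider the greatest fixed point in which $w$ is forced to pay in full. It dominates the true clearing state and coincides with it if it gives $w$ assets at least $a_w\ge L_w$. Hence, the trade leaves $w$ unharmed exactly in this case.

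In this fixed point, the assets of all other banks are non-decreasing in the returns. By conservation, those of $w$ are non-increasing. Thus, if one return is fixed, binary search finds the largest valid integer value of the other return that does not harm $w$. This value maximizes the assets of both $v_1$ and $v_2$ among all such values.

*The algorithm.* Let $\Lambda=X+\sum_e\ell_e$, an upper bound on all assets. Define $g_0=0$ and $g_{j+1}=g_j+1+\lfloor\varepsilon g_j\rfloor$. We run the first search for $A_1=a_{v_1}+g_j$, for each $g_j\le\Lambda$. We run the second search for $\rho_1=0$ and for $\rho_2=\bar\rho_2$. We output the best Pareto-positive trade found, if any. In total, there are $O(\varepsilon^{-1}\log\Lambda)$ searches.

*Analysis.* Suppose a Pareto-positive trade exists. By Lemma 18, some optimal trade has integral asset levels $A^*$. Starting from $A=A^*$, we lower $A_1$ in unit steps. We stop as soon as one of the following holds:

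1. $A_1-a_{v_1}=g_j$ for some $j$,
2. $\rho_1(A)=0$, or
3. $\rho_2(A)=\bar\rho_2$.

By (7), each step lowers exactly one of $I_1,I_2,I_w,Q$ by one. Hence, $\rho_1(A)$ falls by 0 or 1, and $\rho_2(A)$ rises by 0 or 1. Neither their sum nor $Q(A)$ increases. Thus, $A$ stays admissible.

Let $g_j\le A_1^*-a_{v_1}<g_{j+1}$. When we stop, we have $A_2=A_2^*$ and

$$A_1-a_{v_1}\ge g_j\ge\frac{A_1^*-a_{v_1}}{1+\varepsilon}.$$

Each stopping condition corresponds to one of our searches. That search finds a trade that does not harm $w$ and gives each $v_i$ assets at least $A_i$. This trade is Pareto-positive and a $(1+\varepsilon)$-approximation. ∎
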